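# The limits of second-order linearity of rank statistics

Claude

*Autonomous unpublished manuscript*

**Abstract** Omelka (2007) approximated the increments of the Wilcoxon regression statistic, scaled to have variance of order $n$, by a linear process whose slope is a sum of independent terms. The remainder is $o_p(1)$. We study how small it can be, for bounded designs and positive error densities $f$ with bounded $(\log f)''$. Its root mean square is at least of order $n^{-1/4}$ for *every* function of the ranks that has variance $O(n)$ and is first-order linear in mean square with nonzero slope. The Wilcoxon statistic attains this order, whereas a smooth $M$-statistic attains $n^{-1/2}$. Among linear rank statistics with given regression constants and slope, the Wilcoxon scores have the smallest asymptotic constant for every such $f$. If the approximating slope may be an arbitrary random vector, we obtain the lower bound $n^{-1/4}m^{-1/2}$ for factorial designs with $m$ equally spaced levels. For logistic errors, $p$ factors and $m=n^{\mu+o(1)}$ with $0<\mu\le 1/(4p+6)$, we construct nonlinear rank statistics that attain this bound up to a factor $n^{o(1)}$.

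**Keywords** Rank statistics · Asymptotic linearity · Lower bounds · Wilcoxon scores · Degenerate U-statistics

## 1 Introduction

We work with the regression model
$$Y_i=\beta_0+\beta\cdot x_i+e_i,\qquad i=1,\dots,n, \tag{1.1}$$
in which the vectors $x_i\in\mathbb R^p$ are known and centered, and the errors are independent with distribution function $F$ and density $f$. Let $R(t)=(R_1(t),\dots,R_n(t))$ be the ranks of the variables $e_i-t\cdot x_i/\sqrt n$. For centered constants $c_i$ put $W_n(t)=n^{-1}\sum_i c_iR_i(t)$, and let $\gamma=\int f^2$. Omelka (2007, Corollary 2.1) proved under regularity conditions that, uniformly for bounded $t$,
$$W_n(t)-W_n(0)=-\frac{\gamma}{\sqrt n}\sum_i c_i\,t\cdot x_i-\frac1{\sqrt n}\sum_i t\cdot\Big(c_ix_i+\frac1n\sum_jc_jx_j\Big)\big(f(e_i)-\gamma\big)+o_p(1). \tag{1.2}$$
He deduced a second-order representation of the Wilcoxon estimator. In his experiments its remainder decreased slowly, while the analogous representation of smooth $M$-estimators was much more accurate. He suggested that $R$-estimators are less smooth functionals. We ask whether another choice of scores, or any other use of the ranks, can remove this defect.

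First-order linearity of rank statistics goes back to Jurečková (1969). The second-order result for $p=1$ is due to Jurečková (1973). Signed ranks were treated by Antille (1976), and other scores by Hušková (1980), Puri and Wu (1985) and Kersting (1987). Arcones (1996) found exact orders of the first-order remainder of $U$-quantiles. All these results describe particular families of statistics. We know of no earlier lower bound that covers all functions of the ranks.

We prove three results, for bounded designs and smooth positive densities.

1. No rank statistic with regular first-order behaviour and nonzero slope has an expansion of the type (1.2) with a remainder of root mean square $o(n^{-1/4})$. The remainder in (1.2) is $O(n^{-1/4})$ in this sense. The first-order equivalent $M$-statistic $\sum_ic_iF(e_i-t\cdot x_i/\sqrt n)$ has a remainder $O(n^{-1/2})$, so the loss is caused by ranking itself.
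2. Among linear rank statistics, the Wilcoxon scores asymptotically minimize the remainder relative to the slope. Unlike the efficient scores, these optimal scores do not depend on $f$.
3. If one only asks for linearity with *some* random slope, the answer depends on the design. The barrier $n^{-1/4}$ persists for a fixed number of equally spaced levels. For logistic errors and polynomially many levels, it is broken by a power of $n$.

Section 2 contains the assumptions and the theorems. In Section 3 we derive an identity valid for all rank statistics and deduce the general lower bounds. Section 4 deals with linear rank statistics, and Section 5 with the construction. In Section 6 we apply the results to estimators and give examples.

## 2 Notations, assumptions, theorems

### 2.1 Notations

Put $\varepsilon=n^{-1/2}$, $\ell=f'/f$ and $T=\{t:|t|\le M\}$, with $M>0$ fixed. Further put
$$e_i^t=e_i-\varepsilon\,t\cdot x_i,\qquad d_{ij}=x_i-x_j,\qquad v_{ij}=(e_i-e_j)/\varepsilon .$$
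We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable and $|\kappa|_2$ for the norm in $L_2(\mathbb R)$. Constants $C$ do not depend on $n$. Limits may be taken along a subsequence of sample sizes.

A *rank process* is a process $S_n(t)=s_n(R(t))$, where $s_n$ is any real function on the permutations of $1,\dots,n$. The function $s_n$ may depend on the design and on $f$. We use two measures of the remainder:
$$\rho_n(t)=\inf_{g_1,\dots,g_n}\Big\|S_n(t)-S_n(0)-\sum_ig_i(e_i)\Big\|_2,\qquad 
\nu_n=\inf_B\,\sup_{t\in T}\|S_n(t)-S_n(0)-t\cdot B\|_2 .$$
Here the $g_i$ are square integrable functions, which may depend on $n$ and $t$, and $B$ is a square integrable random vector. Thus $\rho_n(t)$ is the error of the projection of Hájek (1968). It is a lower bound for the remainder in every expansion of the type (1.2).

### 2.2 Assumptions

**(F)** The density $f$ is positive and twice continuously differentiable on $\mathbb R$, and $\ell'$ is bounded.

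**(X)** The $x_i$, and the $c_i$ when they occur, are bounded uniformly in $i$ and $n$. Moreover $\sum_i x_i=0$ and $\sum_i c_i=0$.

Both conditions are assumed throughout. Condition (F) holds for the normal, logistic and Student densities, including the Cauchy density.

We call a rank process *regular with slope* $\lambda\in\mathbb R^p$ if
$$\operatorname{var}S_n(0)=O(n),\qquad \sup_{t\in T}\|S_n(t)-S_n(0)+\sqrt n\,\lambda\cdot t\|_2=o(\sqrt n). \tag{2.1}$$
This is first-order linearity in mean square.

### 2.3 Theorems

Put $K_n(t)=n^{-2}\sum_{i<j}(c_i-c_j)^2|t\cdot d_{ij}|$. The following routine calculation serves as a benchmark.

**Proposition 2.1** *Uniformly in $t\in T$, both the mean square of the remainder in (1.2) and the quantity $\rho_n(t)^2$ for $W_n$ are $\gamma K_n(t)n^{-1/2}+O(n^{-1})$. If $\liminf K_n(t)>0$ for some $t\in T$, then $\nu_n$ for $W_n$ is of exact order $n^{-1/4}$.*

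In particular, $W_n$ is regular with slope $\gamma\lim n^{-1}\sum_i c_ix_i$ whenever this limit exists.

**Theorem 2.1** *Let $S_n$ be a regular rank process with slope $\lambda$. Fix $t\in T$, and let $U>0$ satisfy $|t\cdot x_i|\le U$ for all $i$ and $n$. Then*
$$\liminf_{n\to\infty}\sqrt n\,\rho_n(t)^2\ \ge\ \frac{(\lambda\cdot t)^2}{\gamma U}.$$

For $\varphi\in L_2(0,1)$ let $\gamma_\varphi=-\int\varphi(F)f'$ be the usual slope factor. Put
$$J(\varphi)=\int\varphi'(F(y))^2f(y)^2\,dy$$
if $\varphi$ has a locally absolutely continuous version, and $J(\varphi)=\infty$ otherwise.

**Theorem 2.2** *Let $S_n(t)=\sum_ic_ia_n(R_i(t))$, where the functions $u\mapsto a_n(\lceil nu\rceil)$ converge weakly in $L_2(0,1)$ to $\varphi$. Fix $t\in T$ and suppose that $K_n(t)\to K>0$. Then*
$$\liminf_{n\to\infty}\sqrt n\,\rho_n(t)^2\ \ge\ KJ(\varphi)\ \ge\ K\gamma_\varphi^2/\gamma .$$
*The second inequality is strict unless $\varphi$ is affine.*

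The statistic $(\gamma_\varphi/\gamma)W_n$ has the same slope factor, and by Proposition 2.1 it attains $K\gamma_\varphi^2/\gamma$. The scores need not be smooth or monotone. Every array with $\sum_ra_n(r)^2=O(n)$ has weakly convergent subsequences.

The *factorial design with $m$ levels* uses each point of the grid $\{(2k-m-1)/m:1\le k\le m\}^p$ equally often.

**Theorem 2.3** (i) *Suppose that the first coordinates $x_{i1}$ lie in a translate of $\delta_n\mathbb Z$, where $0<\delta_n\le C$. Every regular rank process with $\lambda_1\ne0$ satisfies*
$$\liminf_{n\to\infty} n^{1/4}\delta_n^{-1/2}\nu_n>0 .$$

(ii) *Let $f$ be the standard logistic density. Take the factorial design with $m=n^{\mu+o(1)}$ levels, where $0<\mu\le1/p$, and let $c_i=x_{i1}$. Put $\mu_*=\min\{\mu,1/(4p+6)\}$. There is a regular rank process such that*
$$\sup_{t\in T}\|S_n(t)-W_n(t)\|_2=o(\sqrt n),\qquad \nu_n\le n^{-1/4-\mu_*/2+o(1)} .$$

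In the setting of (ii), part (i) applies with $\delta_n=2/m$. Hence the best exponent is exactly $1/4+\mu/2$ when $\mu\le1/(4p+6)$. We do not determine it for larger $\mu$. All our lower bounds concern moments of the remainder, and we do not claim them in probability.

### 2.4 Preliminaries

By (F), $|\log f(y+u)-\log f(y)-u\ell(y)|\le Cu^2$. Integrating the resulting lower bound for $f(y+u)$ over $y$ gives $\mathbf Ee^{u\ell(e_1)}\le e^{Cu^2}$. Integrating it over $|u|\le1$ shows that $f(1+|\ell|)^k$ is bounded for every $k$. Thus $f$ and $f'$ are bounded and square integrable, and $\ell(e_1)$ and $(f''/f)(e_1)$ are centered with all moments finite.

The density $g$ of $e_1-e_2$ satisfies $\gamma-g(u)=\frac12|f(\cdot+u)-f|_2^2$, so
$$\gamma-Cu^2\le g(u)\le\gamma. \tag{2.2}$$

The upper bound for $f(y+u)$ gives $\mathbf E\{f(e_1+u)/f(e_1)\}^q\le e^{C_qu^2}$. Hence the likelihood ratio $L_t=\prod_if(e_i+\varepsilon t\cdot x_i)/f(e_i)$ of $e^t$ with respect to $e$ has bounded moments of every order, uniformly on $T$. By Hölder's inequality, for any function $h$ and any set $E$,
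$$\|h(e^t)\|_2\le C_q\|h(e)\|_q\quad(q>2),\qquad P(e^t\in E)\le CP(e\in E)^{1/2}. \tag{2.3}$$

We shall need the following test functions. Let $I$ be a compact interval, $P$ a quadratic polynomial with $P''=1$, and $\eta>0$. Then there is $\kappa\in C_c^\infty(\mathbb R)$ with
$$\kappa=P\ \text{ on } I,\qquad |\kappa''|_2^2\le|I|+\eta. \tag{2.4}$$
To obtain it, continue $P$ so that its second derivative falls from 1 to 0 within distance $\eta/4$ of $I$. Then multiply by a smooth cutoff at a large scale $L$, which adds $O(1/L)$ to $|\kappa''|_2^2$. For fixed $\eta$ and bounded families of $I$ and $P$, the supports and the $C^2$ norms are uniformly bounded. If $I$ and $P$ are symmetric about zero, $\kappa$ can be taken even.

*Proof of Proposition 2.1.* We have
$$W_n(t)-W_n(0)=\frac1n\sum_{i<j}(c_i-c_j)h_{ij},\qquad h_{ij}=\mathbb I\{v_{ij}>t\cdot d_{ij}\}-\mathbb I\{v_{ij}>0\}.$$
Write $d=t\cdot d_{ij}$. By (2.2) and the boundedness of $f'$, for $k=i,j$,
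$$\mathbf Eh_{ij}=-\gamma\varepsilon d+O(\varepsilon^3),\quad \mathbf E[h_{ij}\mid e_k]=-\varepsilon df(e_k)+O(\varepsilon^2),\quad \mathbf Eh_{ij}^2=\gamma\varepsilon|d|+O(\varepsilon^3).$$
So the mean and the linear part of the Hoeffding decomposition differ from the two terms in (1.2) by $O(\varepsilon)$ in $L_2$. The degenerate part is orthogonal to all sums $\sum_i g_i(e_i)$, and its variance is $\gamma\varepsilon K_n(t)+O(\varepsilon^2)$.

In the same way, the degenerate part of $W_n(t)+W_n(-t)-2W_n(0)$ has variance $2\gamma\varepsilon K_n(t)+O(\varepsilon^2)$. This second difference has norm at most $2\nu_n$, which gives the last assertion. ∎

## 3 The lower bounds for arbitrary rank statistics

### 3.1 Integration by parts

Let $D_i=\partial/\partial e_i+\ell(e_i)$. For a Schwartz function $\kappa$ and $i\ne j$ define
$$\Gamma_{ij}\kappa=\varepsilon^2D_iD_j[\kappa(v_{ij})]=-\kappa''(v_{ij})+\varepsilon\{\ell(e_j)-\ell(e_i)\}\kappa'(v_{ij})+\varepsilon^2\ell(e_i)\ell(e_j)\kappa(v_{ij}).$$
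Then $\Gamma_{ji}\kappa=\Gamma_{ij}\kappa(-\,\cdot)$.

Since $f(e_i)D_ih=\partial_i\{f(e_i)h\}$, the variable $\Gamma_{ij}\kappa$ has mean zero in each of $e_i$ and $e_j$ when the other is fixed. Therefore terms belonging to different unordered pairs are orthogonal to each other, and they are orthogonal to all sums $\sum_kg_k(e_k)$. By (2.2) and the boundedness of $f(1+\ell^2)$,
$$\|\Gamma_{ij}\kappa\|_2\le(\gamma\varepsilon)^{1/2}|\kappa''|_2+C\varepsilon^{3/2}(|\kappa'|_2+|\kappa|_2). \tag{3.1}$$

Ranks are invariant under increasing transformations of the line, so the score of such a transformation is orthogonal to every rank statistic. This idea is familiar from transformation models; see Bickel and Ritov (1997). In the next lemma we let the transformation depend on the data and integrate by parts in the manner of Stein (1981).

**Lemma 3.1** *For every rank process, every $t$ and all Schwartz functions $\kappa_1,\dots,\kappa_n$,*
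$$\mathbf E\Big[S_n(t)\sum_{i\ne j}\Gamma_{ij}\kappa_j(\cdot-t\cdot d_{ij})\Big]=\mathbf E\Big[S_n(t)\sum_i\Big\{\varepsilon\kappa_i'(0)\ell(e_i)-\varepsilon^2\kappa_i(0)\frac{f''}{f}(e_i)\Big\}\Big]. \tag{3.2}$$

*Proof* Define a vector field $A$ on $\mathbb R^n$ by
$$A_i=\sum_{j=1}^n\Big\{-\varepsilon\kappa_j'\Big(\frac{e_i^t-e_j^t}\varepsilon\Big)+\varepsilon^2\ell(e_j)\kappa_j\Big(\frac{e_i^t-e_j^t}\varepsilon\Big)\Big\}.$$
On the hyperplane $e_i^t=e_k^t$ we have $A_i=A_k$. Thus $A$ is tangent to every face of each cone on which $R(t)$ is constant.

The field $A\prod_kf(e_k)$ and its divergence $\sum_iD_iA_i\prod_kf(e_k)$ are integrable. By the divergence theorem, the integral of the divergence over each cone is zero. Hence $\mathbf E[S_n(t)\sum_iD_iA_i]=0$.

In $D_iA_i$, a term with $j\ne i$ contributes $\Gamma_{ij}\kappa_j(\cdot-t\cdot d_{ij})$. The term with $j=i$ contributes $-\varepsilon\kappa_i'(0)\ell(e_i)+\varepsilon^2\kappa_i(0)(f''/f)(e_i)$. ∎

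For the rest of this section $S_n$ is regular. Subtracting a constant, we may assume that $\sup_T\|S_n(t)\|_2=O(\sqrt n)$. Put $Z=\varepsilon\sum_ix_i\ell(e_i)$.

**Lemma 3.2** *Uniformly in $t\in T$, we have $\mathbf E[S_n(t)Z]=-\sqrt n\,\lambda+o(\sqrt n)$.*

*Proof* The vector $Z$ is centered and bounded in $L_2$. So (2.1) gives $\mathbf E[S_n(t)Z]=\mathbf E[S_n(0)Z]+o(\sqrt n)$ uniformly on $T$. Differentiating the density of $e^{\theta t}$ gives
$$\frac d{d\theta}\mathbf ES_n(\theta t)=\mathbf E[S_n(\theta t)\,t\cdot Z].$$
Integrate over $0\le\theta\le1$ and compare with (2.1), taking $t$ along each coordinate axis. ∎

### 3.2 Proof of Theorem 2.1

Put $u_i=t\cdot x_i$. Take an even $\kappa$ as in (2.4), with $I=[-U,U]$ and $P(v)=v^2/2$. Interchanging $i$ and $j$ gives two expressions for the same variable:
$$G=\sum_{i\ne j}\Gamma_{ij}\kappa(\cdot+u_j)=\sum_{i\ne j}\Gamma_{ij}\kappa(\cdot-u_i).$$
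We apply Lemma 3.1 to each of them.

- At the point $0$, take $\kappa_j=\kappa(\cdot+u_j)$. This gives the first expression, and $\kappa_i'(0)=u_i$.
- At the point $t$, take $\kappa_j=\kappa(\cdot-u_j)$. This gives the second expression, and $\kappa_i'(0)=-u_i$.

In both cases the part of (3.2) containing $f''/f$ is $O(\sqrt n\,\varepsilon^2\sqrt n)=O(1)$. Therefore
$$\mathbf E[S_n(0)G]=\mathbf E[S_n(0)\,t\cdot Z]+O(1),\qquad \mathbf E[S_n(t)G]=-\mathbf E[S_n(t)\,t\cdot Z]+O(1).$$
By Lemma 3.2,
$$\mathbf E[\{S_n(t)-S_n(0)\}G]=2\sqrt n\,\lambda\cdot t+o(\sqrt n).$$
Since $G$ is orthogonal to all sums $\sum_ig_i(e_i)$, the left side is at most $\rho_n(t)\|G\|_2$ in absolute value. Grouping $G$ by unordered pairs and using (3.1), we get
$$\|G\|_2^2\le\frac{n^2}2\,4\gamma\varepsilon\,\{2U+\eta+o(1)\}.$$
Thus $\liminf\sqrt n\,\rho_n(t)^2\ge2(\lambda\cdot t)^2/\{\gamma(2U+\eta)\}$. Let $\eta\to0$. ∎

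### 3.3 Proof of Theorem 2.3 (i)

We restrict $t$ to the points $(s,0,\dots,0)$. In this subsection we write $S_n(s)$ for the restricted process, $\delta=\delta_n$ and $d_{ij}=x_{i1}-x_{j1}$.

Let $b$ be the convolution of two uniform densities on $[-\pi,\pi]$ and a smooth density supported in $[-\frac12,\frac12]$. It is supported in $[-7,7]$. Its Fourier transform vanishes, together with its first derivative, at the nonzero integers. Let $\chi$ be a smooth probability density supported in $[7/M,14/M]$, and put
$$\kappa^s(v)=\delta\int\chi(\theta)\,b(\theta s)\sin(\theta v/\delta)\,d\theta .$$
This is an odd Schwartz function of $v$, and it vanishes identically for $|s|>M$. The function $s\mapsto(\kappa^s)'(0)$ is a probability density. By scaling, $|(\kappa^s)''|_2\le C\delta^{-1/2}$, while $|(\kappa^s)'|_2$ and $|\kappa^s|_2$ are bounded.

Define
$$G(s)=\sum_{i\ne j}x_{j1}\Gamma_{ij}\kappa^s(\cdot-sd_{ij})=-\sum_{i<j}d_{ij}\Gamma_{ij}\kappa^s(\cdot-sd_{ij}).$$
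By (3.1), $\|G(s)\|_2\le Cn^{3/4}\delta^{-1/2}$. Lemmas 3.1 and 3.2 give
$$\int\mathbf E[S_n(s)G(s)]\,ds=-\sqrt n\,\lambda_1+o(\sqrt n). \tag{3.3}$$

Only pairs with $d_{ij}=k\delta$ for a nonzero integer $k$ contribute to $G(s)$. For such $k$ and for $r=0,1$,
$$\int s^r\kappa^s(v-sk\delta)\,ds=\delta\operatorname{Im}\int\chi(\theta)e^{\mathrm i\theta v/\delta}\int s^rb(\theta s)e^{-\mathrm ik\theta s}\,ds\,d\theta=0 .$$
Hence $\int G(s)\,ds=\int sG(s)\,ds=0$ for every value of the errors. In (3.3) we may therefore replace $S_n(s)$ by $S_n(s)-S_n(0)-sB_1$, whatever the random vector $B$ is. The Cauchy–Schwarz inequality yields
$$\sqrt n\,\{|\lambda_1|+o(1)\}\le C\nu_nn^{3/4}\delta^{-1/2}. \qquad ∎$$

## 4 Optimality of the Wilcoxon scores

We prove Theorem 2.2. Write $a=a_n$ and $\Delta a(r)=a(r+1)-a(r)$. Weak convergence implies $\sum_ra(r)^2=O(n)$.

Fix $\eta>0$ and a nonzero $w\in C_c^2(\mathbb R)$, and put $I(w)=-\int\varphi(F)(wf)'$. For each pair $i<j$ let $d=t\cdot d_{ij}$. Let $\kappa_{ij}$ be given by (2.4), with $P(v)=v(v-d)/2$ on the interval between $0$ and $d$. Put
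$$G_{ij}=\varepsilon^2D_iD_j[w(e_i)\kappa_{ij}(v_{ij})].$$

**Lemma 4.1** *For $s\in\{0,t\}$, uniformly in $i<j$,*
$$\mathbf E[S_n(s)G_{ij}]=\frac\varepsilon n(c_i-c_j)\,\kappa_{ij}'(s\cdot d_{ij})\,\{I(w)+o(1)\}.$$

*Proof* Let $y_k=e_k^s$, with density $f_k$ and distribution function $F_k$. Let $N_i(y)$, $N_{ij}(y)$ and $N_{ijk}(y)$ count the $y_l$ below $y$, omitting the displayed indices.

*Step 1: an exact formula.* As a function of $(y_i,y_j)$, the product $H=\varepsilon^2f(e_i)f(e_j)w(e_i)\kappa_{ij}(v_{ij})$ has compact support. It vanishes on the diagonal, because $\kappa_{ij}(s\cdot d_{ij})=0$. Given the other $y_l$, the required expectation is $\iint S_n(s)\,\partial_1\partial_2H\,dy_i\,dy_j$. Terms of $S_n(s)$ that depend on at most one of $y_i,y_j$ integrate to zero.

For $l\ne i,j$, the only remaining part of $a(R_l(s))$ is a multiple of $\mathbb I\{y_i<y_l\}\mathbb I\{y_j<y_l\}$. It contributes a multiple of $H(y_l,y_l)=0$.

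The remaining part of $a(R_i(s))$ is $\mathbb I\{y_j<y_i\}\Delta a(N_{ij}(y_i)+1)$, and symmetrically for $j$. Since $\partial_2H=-\partial_1H$ on the diagonal, we obtain
$$\mathbf E[S_n(s)G_{ij}]=\varepsilon(c_i-c_j)\kappa'_{ij}(s\cdot d_{ij})\int\alpha_{ij}\,g_{ij}\,dy, \tag{4.1}$$
where
$$\alpha_{ij}(y)=\mathbf E\Delta a(N_{ij}(y)+1),\qquad g_{ij}(y)=f_i(y)f_j(y)w(y+\varepsilon s\cdot x_i).$$

*Step 2: removing the difference operator.* Let $\bar a_i(y)=\mathbf Ea(N_i(y)+1)$. Then
$$\bar a_i'=\sum_{k\ne i}f_k\alpha_{ik},\qquad \alpha_{ik}-\alpha_{ij}=(F_j-F_k)\,\mathbf E\Delta^2a(N_{ijk}+1)\quad(k\ne i,j).$$
For $y$ in a fixed compact set, $N_{ijk}(y)$ is a sum of independent Bernoulli variables with parameters bounded away from 0 and 1. The modulus of its characteristic function is at most $e^{-n\theta^2/C}$ on $[-\pi,\pi]$. By Parseval's identity, the second differences of its probability function have Euclidean norm $O(n^{-5/4})$.

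Summation by parts and the Cauchy–Schwarz inequality now give $\mathbf E\Delta^2a(N_{ijk}+1)=O(n^{-3/4})$. As $F_j-F_k=O(\varepsilon)$, it follows that
$$\bar a_i'=\alpha_{ij}\sum_{k\ne i}f_k+O(n^{-1/4}).$$

The functions $ng_{ij}/\sum_{k\ne i}f_k$ are supported in a common compact set and converge to $wf$ in $C^1$, uniformly in $i,j$. Also $\mathbf E|a(R_i(s))|\le\|a(R_i(0))\|_2\|L_s\|_2=O(1)$. Integrating by parts, we obtain
$$n\int\alpha_{ij}g_{ij}\,dy=-\mathbf E[a(R_i(0))\psi(e_i)L_s]+o(1),\qquad \psi=(wf)'/f. \tag{4.2}$$

*Step 3: the limit.* The factors of $L_s$ are independent, and each is $1+O(\varepsilon)$ in $L_2$. Interchanging two design points therefore changes $L_s$ by $O(\varepsilon)$ in $L_2$. By exchangeability of the errors, the expectation in (4.2) is within $O(\varepsilon)$ of its average over $i$. This average is
$$\mathbf E\Big[L_s\,\frac1n\sum_ra(r)\psi(e_{(r)})\Big],$$
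where the $e_{(r)}$ are the order statistics.

The function $\psi$ is bounded and continuous, so $\psi(e_{(\lceil nu\rceil)})\to\psi(F^{-1}(u))$ in $L_2(0,1)$ almost surely. Hence the bounded variable $n^{-1}\sum_ra(r)\psi(e_{(r)})$ converges to $\int\varphi(F)\psi f=-I(w)$. Since $\mathbf EL_s=1$ and $\|L_s\|_2=O(1)$, the lemma follows from (4.1) and (4.2). ∎

*Proof of Theorem 2.2.* Put $G=\sum_{i<j}(c_i-c_j)\operatorname{sign}(t\cdot d_{ij})G_{ij}$. Since $\kappa_{ij}'(d)-\kappa_{ij}'(0)=d$, Lemma 4.1 gives
$$\mathbf E[\{S_n(t)-S_n(0)\}G]=\sqrt n\,\{KI(w)+o(1)\}.$$
As in Section 3.1, the $G_{ij}$ are orthogonal to each other and to all sums $\sum_kg_k(e_k)$. Moreover $G_{ij}=-w(e_i)\kappa_{ij}''(v_{ij})+O(\varepsilon^{3/2})$ in $L_2$. By (2.4),
$$\|G\|_2^2\le n^{3/2}\{K+C\eta+o(1)\}\,|wf|_2^2 .$$
Apply the Cauchy–Schwarz inequality and let $\eta\to0$. This gives
$$\liminf\sqrt n\,\rho_n(t)^2\ge K\,I(w)^2/|wf|_2^2 .$$

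The product $wf$ ranges over all nonzero functions in $C_c^2(\mathbb R)$. So the supremum of $I(w)^2/|wf|_2^2$ is the squared $L_2$ norm of the distributional derivative of $\varphi\circ F$. It equals $J(\varphi)$, whether finite or infinite.

If $J(\varphi)<\infty$, then $\varphi(F)f$ and its derivative are integrable. Hence $\gamma_\varphi=\int\varphi'(F)f^2$, and $\gamma_\varphi^2\le\gamma J(\varphi)$. Equality holds only if $\varphi'$ is constant. ∎

## 5 A rank statistic with a smaller remainder

We prove Theorem 2.3 (ii). The ranks give estimates both of the gaps between the errors and of the displacement $t$. We use these to add a correction to the Wilcoxon statistic that cancels most of its nonlinearity. The correction is almost exactly centered in both design variables, which makes it insensitive to the errors of the estimates.

Fix $0<\mu_1<\mu_2<\mu_*$, and put $\Omega=n^{\mu_1}$, $\Lambda=n^{\mu_2}$ and $\delta=2/m$. We take $n$ so large that $\Omega\log n\le\Lambda$.

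### 5.1 The kernel

We choose three functions.

- Fix $\psi\in C_c^\infty((-1,1)^p)$ and put $\tilde c=-\psi\,\partial_1\psi$.
- Let $\Phi$ be smooth, even and supported in the unit ball of $\mathbb R^p$, with integral 1 and vanishing moments of orders $1,\dots,N-1$. Here $N(\mu_2-\mu_1)>3$. Put $\Phi_\Lambda(d)=\Lambda^p\Phi(\Lambda d)$.
- Let $\sigma(u)=\sigma_0(\Omega u)$, where $\sigma_0$ is smooth, odd and equal to $\frac12\operatorname{sign}u$ for $|u|\ge1$.

For $\tau\in\mathbb R^p$ and $d=x-x'$ define
$$H_\tau(x,x';u)=-2^p\psi(x)\psi(x')\big\{\partial_1\Phi_\Lambda(d)\,\sigma(u+\tau\cdot d)+\tau_1\Phi_\Lambda(d)\,\sigma'(u+\tau\cdot d)\big\},$$
$$q_\tau(x,x';u)=H_\tau(x,x';u)-\{\tilde c(x)-\tilde c(x')\}\sigma(u).$$
Both kernels are invariant under $(x,x',u)\mapsto(x',x,-u)$. The essential property, visible from the definition, is that
$$t\mapsto H_{\tau+t}(x,x';u-t\cdot d)\quad\text{is affine.} \tag{5.1}$$

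**Lemma 5.1** *Uniformly in $|\tau|\le\log n$, $u\in\mathbb R$ and grid points $x,x'$,*
$$|q_\tau|+|\nabla_\tau q_\tau|+|u\,\partial_uq_\tau|\le C\Lambda^{p+1}. \tag{5.2}$$
*In the same range, the average of $q_\tau(x,x';u)$ over the grid in either design variable is $O(n^{-3})$.*

*Proof* On the support of $\Phi_\Lambda$ we have $|d|\le1/\Lambda$, so $|\tau\cdot d|\le1/\Omega$. Hence $\partial_uq_\tau$ vanishes for $|u|>2/\Omega$. Differentiation gives $|\partial_uq_\tau|\le C\Lambda^{p+1}\Omega$ and $|q_\tau|+|\nabla_\tau q_\tau|\le C\Lambda^{p+1}$. This proves (5.2).

Since $\psi$ is supported in the open cube, the average of $H_\tau$ over $x'$ is
$$-\psi(x)\,\delta^p\sum_{d\in\delta\mathbb Z^p}\psi(x-d)\,\frac\partial{\partial d_1}\{\Phi_\Lambda(d)\sigma(u+\tau\cdot d)\}.$$
The derivatives of order $j$ of the summand have $L_1$ norm $O(\Lambda^{j+1})$. By Poisson summation, replacing the sum by an integral costs $O(\Lambda(\Lambda\delta)^j)$ for every $j>p$. This is $O(n^{-3})$ for large $j$, because $\mu_2<\mu$.

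After integration by parts the integral becomes
$$-\psi(x)\int\Phi_\Lambda(d)\,(\partial_1\psi)(x-d)\,\sigma(u+\tau\cdot d)\,\mathrm dd=\tilde c(x)\sigma(u)+O\big((\Omega\log n/\Lambda)^N\big).$$
Here we used Taylor's formula and the vanishing moments of $\Phi$. The error is $O(n^{-3})$ by the choice of $N$.

Finally $\int\tilde c=0$, so Poisson summation shows that the grid average of $\tilde c$ is $O(n^{-3})$. This proves the claim for $x'$. The claim for $x$ follows by symmetry. ∎

### 5.2 The statistic

Let $V_n=n^{-1}\sum_ix_ix_i^\top$, which tends to one third of the identity matrix. Put $z_r=\mathbf Ee_{(r)}$ and $\tilde c_i=\tilde c(x_i)$. For a rank vector $R$ define
$$\hat\tau=-n^{-3/2}(\gamma V_n)^{-1}\sum_ix_iR_i,\qquad \hat v_{ij}=(z_{R_i}-z_{R_j})/\varepsilon,$$
$$s_n(R)=\frac1n\sum_i\tilde c_i\Big(R_i-\frac{n+1}2\Big)+\frac1n\sum_{i<j}q_{\hat\tau}(x_i,x_j;\hat v_{ij}). \tag{5.3}$$
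Write $\hat\tau_t$ for $\hat\tau$ evaluated at $R(t)$, and $\tilde W_n(t)$ for the first term of (5.3) evaluated at $R(t)$.

Call an event *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$, uniformly in $t\in T$. For every $\eta>0$ the event
$$|\hat\tau_0|\le\tfrac12\log n,\qquad|\hat\tau_t-\hat\tau_0-t|\le\varepsilon n^\eta \tag{5.4}$$
is overwhelming. The first bound follows from the bounded differences inequality, since $\hat\tau_0$ is centered and one error changes it by $O(\varepsilon)$.

For the second bound, apply the decomposition in the proof of Proposition 2.1 to each coordinate of $n^{-1}\sum_ix_iR_i(t)$. The linear part is a sum of independent centered terms of size $O(\varepsilon)$. The degenerate part has kernels of size $O(1/n)$. Both have bounded moments of every order by Burkholder's inequality, applied twice for the degenerate part.

We compare $S_n(t)=s_n(R(t))$ with the unobservable process
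$$S_n^*(t)=\tilde W_n(t)+\frac1n\sum_{i<j}q_{\hat\tau_0+t}(x_i,x_j;v_{ij}-t\cdot d_{ij}).$$
Put $\zeta=\frac12\operatorname{sign}-\sigma$. Since $\tilde W_n(t)=(2n)^{-1}\sum_{i<j}(\tilde c_i-\tilde c_j)\operatorname{sign}(v_{ij}-t\cdot d_{ij})$, we have
$$S_n^*(t)=\frac1n\sum_{i<j}H_{\hat\tau_0+t}(x_i,x_j;v_{ij}-t\cdot d_{ij})+\frac1n\sum_{i<j}(\tilde c_i-\tilde c_j)\,\zeta(v_{ij}-t\cdot d_{ij}). \tag{5.5}$$
The first term is exactly affine in $t$, by (5.1).

The function $\zeta$ is odd, bounded and supported in $[-1/\Omega,1/\Omega]$. By (2.2) and the boundedness of $f'$, the variable $\zeta(v_{ij}-t\cdot d_{ij})$ has mean $O(\varepsilon^3)$. Its conditional means given $e_i$ or $e_j$ are $O(\varepsilon^2)$, and its second moment is $O(\varepsilon/\Omega)$. By the Hoeffding decomposition, the second term of (5.5) has $L_2$ norm
$$O(\varepsilon+n^{-1/4}\Omega^{-1/2})=O(n^{-1/4}\Omega^{-1/2}). \tag{5.6}$$

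### 5.3 A moment inequality

**Lemma 5.2** *Let $\pi$ be a uniform random permutation of $1,\dots,n$. For $r<s$, let $\Delta_{rs}$ be an $n\times n$ array with zero row and column sums and with entries bounded by $b_{rs}$ in absolute value. For every even $k$,*
$$\Big\|\sum_{r<s}\Delta_{rs}(\pi_r,\pi_s)\Big\|_k\le C_k\Big(\sum_{r<s}b_{rs}^2\Big)^{1/2}.$$

*Proof* Expand the $k$th power. Each term corresponds to a multigraph with $k$ edges and $l\le2k$ vertices, of which $j$, say, have degree one. Its expectation is an average over distinct labels $i_1,\dots,i_l$ of the vertices.

Write the indicator of distinctness as $\prod_{a<b}(1-\mathbb I\{i_a=i_b\})$ and expand it. If the label of a vertex of degree one is not identified with another label, summation over it gives zero. In all other terms at most $l-j/2$ labels are free. So the expectation is at most $C_kn^{-j/2}\prod b_{rs}$ in absolute value, the product being over the edges.

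Now sum over the positions of the vertices, for a fixed type of multigraph. Regard the factor $n^{-1/2}$ at each vertex of degree one as a unit vector indexed by its position. Every summation index then occurs in at least two factors. Repeated use of the Cauchy–Schwarz inequality bounds the sum by the product of the Euclidean norms of the factors, which is $(\sum b_{rs}^2)^{k/2}$. The number of types depends only on $k$. ∎

### 5.4 Replacing the gaps by their estimates

Let $|\tau|,|\tau'|\le\log n$ and $|\tau-\tau'|\le\varepsilon n^\eta$. Put
$$Q(e;\tau,\tau')=\frac1n\sum_{i<j}\{q_\tau(x_i,x_j;\hat v_{ij})-q_{\tau'}(x_i,x_j;v_{ij})\},$$
where $\hat v_{ij}$ is computed from the ranks of $e$. For $r<s$ let
$$\xi_{rs}=\frac{e_{(s)}-e_{(r)}}{z_s-z_r}-1 .$$
The numbers $v_{ij}$ and $\hat v_{ij}$ have the same sign, and $\min(1,|\log y|)\le C|y-1|$ for $y>0$. By (5.2), the summand belonging to the ranks $r<s$ is therefore bounded by
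$$C\Lambda^{p+1}(\varepsilon n^\eta+|\xi_{rs}|),$$
whatever the two design points are.

For logistic errors, $e_{(r)}=\log U_{(r)}-\log(1-U_{(r)})$ with uniform order statistics $U_{(r)}$. By the representation of Rényi (1953), $\log(U_{(s)}/U_{(r)})$ is distributed as $\sum_{l=r}^{s-1}E_l/l$, where the $E_l$ are independent standard exponential variables. The squared $L_k$ norm of its relative deviation from its mean is at most
$$C_k\sum_{l=r}^{s-1}l^{-2}\Big/\Big(\sum_{l=r}^{s-1}l^{-1}\Big)^2\le\frac{C_k}{\min(r,s-r)} .$$
The same argument applies to $\log\{(1-U_{(r)})/(1-U_{(s)})\}$. Consequently
$$\|\xi_{rs}\|_k^2\le C_k\Big(\frac1{s-r}+\frac1r+\frac1{n+1-s}\Big),\qquad\Big\|\sum_{r<s}\xi_{rs}^2\Big\|_{k/2}\le C_kn\log n .$$

Given the order statistics, the design points are assigned to them by a uniform permutation. By Lemma 5.1, centering the summands of $Q$ in both design variables changes each of them by $O(n^{-3})$. Lemma 5.2 then gives
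$$\|Q(e;\tau,\tau')\|_k\le C_k\Lambda^{p+1}\varepsilon n^\eta\quad\text{for every even }k .$$
The function $Q$ is Lipschitz in $(\tau,\tau')$ with constant $Cn\Lambda^{p+1}$. Markov's inequality on a net of mesh $n^{-3}$ shows that the event
$$\sup_{\tau,\tau'}|Q(e;\tau,\tau')|\le\Lambda^{p+1}\varepsilon n^{2\eta}$$
is overwhelming. By (2.3), it remains so with $e^t$ in place of $e$.

On the event (5.4) we have $S_n(t)-S_n^*(t)=Q(e^t;\hat\tau_t,\hat\tau_0+t)$. Both processes are always bounded by a fixed power of $n$. Hence
$$\sup_{t\in T}\|S_n(t)-S_n^*(t)\|_2\le C\Lambda^{p+1}\varepsilon n^{2\eta}.$$
Since $\mu_2<1/(4p+6)$, we have $\Lambda^{p+1}\varepsilon\le n^{-1/4}\Lambda^{-1/2}$. Take $4\eta<\mu_2-\mu_1$, and let $B$ be the slope of the affine term in (5.5). Together with (5.6) this gives
$$\nu_n=O(n^{-1/4-\mu_1/2}). \tag{5.7}$$

We apply the same argument to the second term of (5.3), using only $|q_\tau|\le C\Lambda^{p+1}$. It gives
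$$\sup_{t\in T}\|S_n(t)-\tilde W_n(t)\|_2=O(\Lambda^{p+1}n^\eta)=o(\sqrt n). \tag{5.8}$$

It remains to choose $\psi$. For small $\theta>0$ take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$, $\chi=1$ on $[-1+\theta,1-\theta]$ and $|\chi'|\le C/\theta$. For $y\in(-1,1)^p$ put
$$\psi(y)=(1-y_1^2)^{1/2}\prod_{l=1}^p\chi(y_l).$$
Then $\tilde c$ is bounded independently of $\theta$, and $\tilde c(y)=y_1$ outside a boundary strip of volume $O(\theta)$. The variance formula for linear rank statistics and Proposition 2.1 yield
$$\limsup_{n\to\infty}\ \varepsilon\sup_{t\in T}\|\tilde W_n(t)-W_n(t)\|_2\le C\sqrt\theta. \tag{5.9}$$
Relations (5.7)–(5.9) hold for every fixed $\theta$ and $\mu_1<\mu_*$. Letting $\theta\to0$ and $\mu_1\to\mu_*$ sufficiently slowly with $n$ proves both bounds in Theorem 2.3 (ii). Regularity is inherited from $W_n$. ∎

## 6 Applications

### 6.1 Second-order representation of estimators

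We return to general $f$ and designs satisfying (F) and (X). Suppose that $V_n=n^{-1}\sum_ix_ix_i^\top$ tends to a positive definite matrix $V$. Put
$$\mathbf M_n=\varepsilon(\gamma V_n)^{-1}\sum_i(x_ix_i^\top+V_n)(f(e_i)-\gamma),\qquad \mathbf N_n=\varepsilon(\gamma V_n)^{-1}\sum_ix_iF(e_i).$$
For an estimator $\hat\beta$ and a vector $\mathbf S_n$ of rank statistics, define $r_n$ by
$$\sqrt n(\hat\beta-\beta)=\varepsilon(\gamma V_n)^{-1}\mathbf S_n(0)-\varepsilon\,\mathbf M_n\mathbf N_n+r_n. \tag{6.1}$$
Formula (5.4) of Omelka (2007) states that $r_n=o_p(n^{-1/2})$ for the Wilcoxon estimator and the Wilcoxon statistic. There is a limit to what can be gained by changing either of them.

**Corollary 6.1** *Let $\hat\beta$ be any regression equivariant estimator, and let $\mathbf S_n(0)$ be any vector of rank statistics with variances $O(n)$. Then $\liminf n^{3/4}\|r_n\|_q>0$ for every $q>2$.*

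*Proof* Suppose that $\|r_n\|_q=o(n^{-3/4})$ along a subsequence. By (2.3), $\sup_T\|r_n(e^t)\|_2=o(n^{-3/4})$.

Replace $e$ by $e^t$ in (6.1). By equivariance the left side decreases by $t$. By (2.2) and the moment bounds for independent sums, $\mathbf M_n$ and $\mathbf N_n$ are bounded in $L_4$, and uniformly on $T$
$$\mathbf M_n(e^t)=\mathbf M_n+O(\varepsilon),\qquad \mathbf N_n(e^t)=\mathbf N_n-t+O(\varepsilon)\quad\text{in }L_4 .$$
Subtracting the two versions of (6.1) gives, in $L_2$ and uniformly on $T$,
$$\mathbf S_n(t)-\mathbf S_n(0)=-\sqrt n\,\gamma V_nt-\gamma V_n\mathbf M_nt+o(n^{-1/4}).$$
Thus each coordinate of $\mathbf S_n$ is regular with nonzero slope and has $\rho_n(t)=o(n^{-1/4})$ for all $t\in T$. This contradicts Theorem 2.1. ∎

### 6.2 Examples

*Two samples.* Let $p=1$ and $c_i=x_i=\pm1$, with equal group sizes. For the Wilcoxon statistic, $\sqrt n\,\rho_n(t)^2\to2\gamma|t|$. Theorem 2.1 gives the lower bound $\gamma|t|$ for every regular rank process with the same slope. So no such process asymptotically reduces the root mean square remainder by more than a factor $\sqrt2$. By Theorem 2.3 (i), allowing an arbitrary random slope does not improve the order.

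*Normal scores.* For standard normal errors and normal scores we have $\varphi(F(y))=y$, so $J(\varphi)=\infty$. If $K_n(t)\to K>0$, Theorem 2.2 gives $n^{1/4}\rho_n(t)\to\infty$. Here the efficient scores have a remainder of strictly larger order than the Wilcoxon scores.

*A linear trend.* Take $p=1$, $n$ equally spaced design points and logistic errors. Theorem 2.3 (ii) gives a rank process, first-order equivalent to $W_n$, with $\nu_n\le n^{-3/10+o(1)}$. For $W_n$ itself, $\nu_n$ is of order $n^{-1/4}$. By Theorem 2.1, the random slope that achieves this improvement cannot be a sum $\sum_ig_i(e_i)$.
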